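\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\Cm}{\mathcal C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Matching bounds on the number of experiments for the identification of generic bounded-degree networks with unknown topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how many experiments are needed to identify a linear dynamical network of unknown topology when only $p$ nodes can be excited and $p$ nodes measured at a time. The network has $n\ge p$ nodes, bounded in- and out-degrees, at most $\sigma$ source components and generic modules. It may contain any number of loops. Each experiment returns exact transfer functions and may be chosen in view of the earlier ones. The best randomized strategy needs, in the worst case, an expected number of experiments of order $\frac np\big(\frac{\log n}{\log 2p}+\frac\sigma p\big)$, with constants that depend only on the degree bound. Isolated loops and disjoint chains with static gains already force this number.
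\end{abstract}

\section{Introduction}\label{intro}

A basic question in the identification of dynamical networks is how much instrumentation it takes. Gon\c{c}alves and Warnick \cite{GW} showed that, when nothing is known about the interconnections of a fully measured network, each node needs an input of its own. Much of the later work, set in the framework of \cite{VdH}, takes the topology as given and uses it to save actuators and sensors. Conditions in terms of vertex-disjoint paths were obtained in \cite{HGB} for fully excited networks. For a general Excitation and Measurement Pattern (EMP), it was shown in \cite{BGH} that no node can be left both unexcited and unmeasured. Local identifiability under a general EMP is studied in \cite{LH}, and it is separated from global identifiability in \cite{Hansson}.

Mapurunga, Gevers and Bazanella \cite{MGB} found all valid EMPs of a loop; see also \cite{Cheng}. Their proof uses two excited and two measured nodes that alternate along the loop. A cross-ratio of the four transfer functions between these nodes equals the loop gain.

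These results on EMPs leave two obstacles for a large network. The topology must be known, and at least $n$ devices must be installed at once. It is natural to use fewer devices, to move them between experiments, and to let the data reveal the topology. The cross-ratio of \cite{MGB} suggests what this should cost. It equals one when the four nodes do not alternate, so on a loop of unknown order it acts as a comparison. Identifying such a loop is a sorting problem, and sorting $n$ objects by inspecting $2p$ at a time takes on the order of $n\log n/(p\log 2p)$ steps \cite{BG}.

Our contribution is to prove that this is the cost for networks of arbitrary topology. Consider generic networks of bounded degree in which some node reaches all the others. Up to a constant factor, none of them is harder to identify than an isolated loop, whatever the number $p$ of actuators and of sensors. With $\sigma$ source components a term $\sigma n/p^2$ must be added, and this term is also optimal. In particular, if $p\ge n^\epsilon$ for a fixed $\epsilon>0$ and $\sigma\le p$, then topology and modules are found in $O(n/p)$ expected experiments. That many are needed just to visit every node. Reading the whole closed-loop matrix takes about $(n/p)^2$.

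The closest earlier results are the following. Hayden et al.\ \cite{Hayden} use sparsity to reduce the number of experiments, with all nodes measured in each of them. Lugosi et al.\ \cite{Lugosi} recover a generic symmetric matrix from $n\,\mathrm{polylog}\,n$ adaptively chosen entries of its inverse, provided that its graph is connected and has bounded degree and bounded treewidth. Bennett et al.\ \cite{Bennett} reconstruct a resistor network from few effective resistances when a tree decomposition of small width is given. The last two papers concern undirected graphs and one entry per query. We follow \cite{Lugosi} in detecting separators through ranks and in choosing splitting nodes by sampling. Our graphs, however, need not have small balanced separators, our subproblems overlap, and many of them must share each experiment.

Section~\ref{problem} states the problem and derives the properties of the closed-loop matrix that we use. Section~\ref{main} treats loops and chains, then proves the main theorem and examines its assumptions. Section~\ref{concl} concludes.

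\section{Identification from a sequence of experiments}\label{problem}

We first define the cost of identifying a network. We then describe what a set of excitations reveals about an unknown graph.

\subsection{The identification problem}

The {\bf network model}, on the node set $\W=\{1,\dots,n\}$, is
\begin{equation}
w=Gw+Br,\qquad y=Cw .
\end{equation}
The selection matrices $B$ and $C$ describe the set $\B$ of excited nodes and the set $\Cm$ of measured nodes. The matrix $G$ has a zero diagonal. Its entries, the modules, may be real gains, complex responses at one frequency, or rational functions of $z$. Ranks are taken over the corresponding field. We assume that $A=I-G$ is invertible and write $T=A^{-1}$. The submatrix of $T$ with rows $Y$ and columns $X$ is $T_{Y,X}$.

The graph of $G$ has an edge $j\to i$ when $G_{ij}\ne0$. A \emph{source component} is a strongly connected component that no edge enters from outside. There is only one if and only if some node reaches all the others.

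We call $G$ \emph{regular} if, for all $X,Y\subseteq\W$, the rank of $T_{Y,X}$ is the maximum number of vertex-disjoint paths from $X$ to $Y$. A path may consist of a single node. This is the only genericity property that we need.

\begin{proposition}[\cite{vdW,HGB}]\label{generic}
Fix a graph, and let its modules be free gains, or rational functions with free coefficients. Then $G$ is regular for all parameters outside a set of measure zero.
\end{proposition}

In a regular network every principal submatrix of $T$ is invertible. By Jacobi's identity for complementary minors, the same holds for $A$.

An \emph{experiment} applies any EMP with $|\B|\le p$ and $|\Cm|\le p$; the two sets may intersect. As usual in identifiability analysis, it returns $T_{\Cm,\B}$ exactly. A \emph{strategy} chooses each EMP from the earlier outcomes, possibly at random. Consider all regular networks with $n$ nodes, in- and out-degrees at most $\Delta$, and at most $\sigma$ source components. On each of them, the strategy must stop and return $G$ with probability one. We denote by $N(n,p,\sigma,\Delta)$ the infimum, over such strategies, of the worst-case expected number of experiments.

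Throughout, $k=\Delta+1$, and constants implied by $O(\cdot)$ depend only on $\Delta$. Small blocks of $T$ can share an experiment, as follows.

\begin{lemma}\label{pack}
A given list of blocks $T_{Y_j,X_j}$ with $|X_j|\le2p$ can be read in $O\big(1+\sum_j(|X_j|+|Y_j|)/p\big)$ experiments.
\end{lemma}
\begin{proof}
Cut $X_j$ into at most two parts of size at most $p$, and cut $Y_j$ into parts of size $p$ and a remainder. Let the weight of a resulting block be its larger dimension. The total weight is at most $2\sum_j(|X_j|+|Y_j|)$. Blocks of total weight at most $p$ fit into one EMP. If EMPs are filled one after the other, any two consecutive ones carry weight more than $p$.
\end{proof}

\subsection{Flats and their properties}

Let $G$ be regular, with degrees at most $\Delta$. Let $S\subseteq\W$ meet every source component. For each $b\in S$, add to the graph an \emph{input node} $b'$ and an edge $b'\to b$. Attach to $i\in\W$ the row vector $v_i=T_{i,S}$, and to $b'$ the unit row vector $v_{b'}$ with its one in position $b$. The identity $AT=I$ gives the \emph{equation of node $i$}:
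\begin{equation}\label{nodeeq}
\sum_{j\in\W}A_{ij}v_j=
\begin{cases}v_{i'}&\text{if } i\in S,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

The rank of a set $X$ of nodes is the dimension of the span of its vectors. It equals the maximum number of disjoint paths from the input nodes to $X$. Indeed, if $S_X=\{b:b'\in X\}$, both numbers equal $|S_X|+\rank T_{X\cap\W,\,S\setminus S_X}$. In particular no vector is zero, and the vectors of the nodes of $S$ are independent.

A set $F$ of nodes is a \emph{flat} if it contains every node whose vector lies in the span of the vectors of $F$. We write $\bar F=F\cap\W$ and call $|\bar F|$ the \emph{size} of $F$. A node of $\bar F$ is \emph{interior} if all its in-neighbors, including its input node if it has one, lie in $F$. The other nodes of $F$ form its \emph{boundary}. An \emph{entrance} is a node of $\bar F$ that lies in $S$ or has an in-neighbor in $\W\setminus F$. A node of $\bar F$ that is not an entrance is interior.

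The next lemma is a form of the classical structure of strict gammoids \cite{Mason}.

\begin{lemma}\label{flat}
Let $F$ be a flat of rank $r$.
\begin{itemize}
\item[(a)] $F$ has exactly $r$ boundary nodes and at most $r$ entrances.
\item[(b)] Every node of $\bar F$ is reached from an entrance by a path whose other nodes are interior.
\item[(c)] The equations of the interior nodes span all linear relations among the vectors of $F$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Menger's theorem, some set $X$ of $r$ nodes meets all paths from the input nodes to $F$. Let $F_X$ be the set of nodes that cannot be reached from an input node without meeting $X$. It contains $F$ and has rank at most $r$, so $F_X=F$. A node of $F_X\setminus X$ is not an input node, and its in-neighbors lie in $F_X$. Hence the boundary is contained in $X$. Conversely, the first node of $F$ on any path from an input node is a boundary node, so there are at least $r$ of them. Finally, an entrance either is a boundary node or has its input node in the boundary.

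(b) Follow a path from $S$ backwards until an entrance is met.

(c) These equations involve only nodes of $F$. They are independent because $A$ is invertible, and by (a) there are $|F|-r$ of them.
\end{proof}

Let $F_i$ be the flat spanned by the in-neighbors of $i\in\W$, its input node included. Its rank is at most $k$, and it contains $i$ by (\ref{nodeeq}). Thus $i$ is interior to a flat $F$ if and only if $F_i\subseteq F$. Our strategy adds excitations until the flats $F_i$ are small. The next lemma says which excitations achieve this. A \emph{tree} is a subgraph directed away from a root, and a \emph{forest} is a union of vertex-disjoint trees.

\begin{lemma}\label{trees}
(a) Let $t\ge1$. By deleting edges, a forest with $\rho$ trees and $m$ nodes can be cut into at most $\rho+km/t$ trees of at most $t$ nodes each.

(b) If $Z$ contains the roots of a forest and $Y$ meets $q$ of its trees, then $\rank T_{Y,Z}\ge q$.
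\end{lemma}
\begin{proof}
(a) Take a lowest node whose subtree has more than $t$ nodes, and delete the edges at that node. This creates at most $k$ new trees and puts more than $t$ further nodes into trees of admissible size. Repeat.

(b) The trees contain $q$ disjoint paths from $Z$ to $Y$.
\end{proof}

We now describe what the experimenter knows. A node is \emph{solved} once its row of $G$ has been found, and the edges entering it are then \emph{known}. A \emph{cell} is a flat of rank at most $k$ whose nodes and vectors have been determined. Each cell carries its own set $S$.

The unsolved interior nodes of a cell $F$ are called \emph{pending}. Their number $u(F)$ can be computed by Lemma~\ref{flat}(a), since one can tell which solved nodes are interior. Let $J$ be the set of solved interior nodes, and let $R(F)=\bar F\setminus J$. Then
\begin{equation}\label{Rsize}
|R(F)|\le u(F)+k .
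\end{equation}

To \emph{refine $F$ by $Z\subseteq\W$}, read $T_{R,Z}$ with $R=R(F)$, and compute $T_{J,Z}$ from
\begin{equation}
A_{J,J}\,T_{J,Z}=I_{J,Z}-A_{J,R}\,T_{R,Z}.
\end{equation}
Replace $S$ by $S\cup Z$, and let $F^+$ consist of $F$ and the new input nodes. This is a flat, because it is the set of nodes whose vectors, restricted to the old coordinates, lie in the old span of $F$. It has the same interior as $F$, and all its vectors are now available. The flats of rank at most $k$ contained in $F^+$ can therefore be listed. We call them the \emph{subcells} of $F$.

An interior node of a subcell is interior to $F$. Conversely, each interior node $i$ of $F$ is interior to the subcell $F_i$. Note that the cost of a refinement depends on $u(F)$ and not on the size of $F$.

\section{Necessary and sufficient number of experiments}\label{main}

We begin with $\Delta=1$, where the network consists of loops and chains. The arguments are the counting bound for sorting \cite{BG} and a bound of the kind known for clustering by pairwise tests \cite{Davidson}.

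\begin{theorem}\label{lower}
Let $n\ge3$, and let the modules be nonzero static gains.
\begin{itemize}
\item[(a)] A strategy that identifies every loop through the $n$ nodes needs, on one of them, at least $\log((n-1)!)/\log((2p)!)$ expected experiments.
\item[(b)] Let $2\le q\le n/2$. A strategy that identifies every union of $q$ disjoint chains needs, on one of them, at least $qn/(16p^2)$ expected experiments.
\end{itemize}
All these networks are regular.
\end{theorem}
\begin{proof}
The bipartite graph of the nonzero entries of $A$ is a cycle or a forest. Each proper minor of $A$ is therefore identically zero or a single signed monomial in the gains. By Jacobi's identity, the ranks of the submatrices of $T$ do not depend on the gains, and regularity follows from Proposition~\ref{generic}.

Fix nonzero numbers $x_1,\dots,x_n$. In each case we bound the average cost of a deterministic strategy over a finite family of networks. Averaging over the random choices then covers all strategies.

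(a) Fix $P\ne0,1$. Arrange the nodes along the loop in one of the $(n-1)!$ orders that start with node $1$. Give the edge $j\to i$ the gain $x_i/x_j$, multiplied by $P$ if $i=1$. The loop formulas of \cite{MGB} become
\begin{equation}\label{loopT}
T_{ij}=\frac{x_i}{x_j(1-P)}\times
\begin{cases}P&\text{if $i$ comes before $j$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
The outcome of an experiment depends only on the relative order of at most $2p$ nodes. The strategy is thus a decision tree with $(n-1)!$ leaves and at most $(2p)!$ branches at each step. Its average depth is at least the stated ratio.

(b) Give nodes $1,\dots,q$ distinct colors, and give the other nodes independent uniform colors among these $q$. Link the nodes of each color in increasing order, with gains $x_i/x_j$. Then $T_{ij}=x_i/x_j$ if $j\le i$ and the two colors agree, and $T_{ij}=0$ otherwise. An experiment can be simulated by at most $p^2$ tests of whether two distinct nodes have the same color. Let $Q$ be the total number of tests.

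Call a node $i>q$ \emph{open} while it has taken part in fewer than $q/2$ tests, all negative. Given the answers so far and all other colors, the color of an open node is uniform over more than $q/2$ values. So no node is open when the strategy stops, and a test involving an open node is positive with probability at most $2/q$. On average, at most $4\,\E Q/q$ nodes cease to be open through a positive test. At most $4Q/q$ do so through their number of tests. Hence $n/2\le n-q\le8\,\E Q/q$.
\end{proof}

As $x$ and $P$ vary, these families run through all nonzero gains. Allowing a strategy to fail on a set of gains of measure zero therefore does not lower the bounds. Our main result is that they are attained for all topologies of bounded degree.

\begin{theorem}\label{maintheorem}
For each $\Delta\ge1$ there are constants $c,c_\Delta>0$ such that, for all $n\ge3$ and $1\le p,\sigma\le n$,
\begin{equation}\label{law}
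c\le\frac{N(n,p,\sigma,\Delta)}{\dfrac np\left(\dfrac{\log n}{\log 2p}+\dfrac\sigma p\right)}\le c_\Delta .
\end{equation}
The strategy that gives the upper bound does not need to know $\sigma$.
\end{theorem}

The upper bound rests on four lemmas. We may assume that $p\ge p_0=(2k^2)^{15}$. Indeed, if $n<p_0$ we read all of $T$. If $p<p_0\le n$, we simulate each experiment of size $p_0$ by at most $p_0^2$ smaller ones. Put
\begin{equation}
\lambda=\lfloor p^{1/15}\rfloor,\qquad
D=\left\lceil\frac{\log n}{\log(\lambda/2)}\right\rceil,\qquad
\theta=k^D .
\end{equation}
Then $\lambda\ge2k^2\ge8$, and
\begin{equation}\label{params}
D=O\left(\frac{\log n}{\log 2p}\right),\qquad \theta=O(n/p).
\end{equation}
For the second estimate, note that $\theta\le k\sqrt n$, which suffices if $p\le\sqrt n$, while $D=O(1)$ if $p>\sqrt n$.

The first lemma provides excitations that reach the whole network.

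\begin{lemma}\label{sources}
A set $S_0$ consisting of one node from each source component can be found, and $T_{\W,S_0}$ can be read, in $O(n/p+\sigma n/p^2)$ expected experiments.
\end{lemma}
\begin{proof}
By regularity, $T_{ij}\ne0$ if and only if $j$ reaches $i$. Start with $S_0=\emptyset$, and let $U$ be the set of nodes not reached from $S_0$. Every node that reaches $U$ lies in $U$.

Fix an order of $U$. For $y\in U$, place a marker at $y$ and scan $U$ once, moving the marker to the scanned node whenever that node reaches the marked one. Let $f(y)$ be the final position. Take a source component that reaches $f(y)$, and let $x$ be its last node in the order. Since $x$ reaches every position of the marker, the marker moves to $x$ when $x$ is scanned, and it stays there. So $f(y)$ is the last node of a source component, and it reaches $y$.

We can move $p$ markers together in $O(1+|U|/p)$ experiments. To do so, excite $U$ in consecutive blocks of $p$ nodes, and measure the block and the marked nodes. In each round, start the markers at independent uniform nodes $y_1,\dots,y_p$ of $U$. Add the $a$ distinct values $f(y_j)$ to $S_0$, and read their columns on $U$ to obtain the new set $U'$. Once $|U|\le p$, one last round with a marker at every node suffices.

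The probability $\pi_j$ that $f(y_j)$ differs from all earlier values is nonincreasing in $j$. Hence
\[
\E|U'|\le n\pi_{p+1}\le \frac np\sum_{j\le p}\pi_j=\frac np\,\E a .
\]
The numbers $a$ add up to at most $\sigma$, so the expected sum of $|U|$ over all rounds is at most $n+\sigma n/p$. Finally, reading $T_{\W,S_0}$ takes at most $\lceil n/p\rceil\lceil\sigma/p\rceil$ experiments.
\end{proof}

From now on, every set $S$ contains $S_0$. Following a path from $S_0$ backwards shows that, at any time,
\begin{equation}\label{knownreach}
\parbox{0.8\columnwidth}{every node is reached along known edges from a node that is unsolved or lies in $S_0$.}
\end{equation}

A \emph{batch} is a family of cells whose sets of pending nodes are nonempty and pairwise disjoint. A cell is \emph{light} if $u(F)\le p$, and \emph{heavy} otherwise. A light cell may have a very large size and only one pending node, so we cannot afford separate experiments for it. We let all light cells search a common forest together, in the manner of external-memory algorithms \cite{AV}.

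\begin{lemma}\label{light}
If a batch of light cells has $m$ pending nodes in total, they can all be solved in
\[
O\left(D\Big(1+\frac mp+\frac{n}{\theta p}\Big)\right)
\]
experiments.
\end{lemma}
\begin{proof}
Refine each cell $F$ by $R(F)$. By (\ref{Rsize}) and Lemma~\ref{pack}, this takes $O(1+m/p)$ experiments. Each unsolved node $i$ of $\bar F$ now has an input node $i'$, which occurs in no equation other than that of $i$. By Lemma~\ref{flat}(c), $i$ is interior to a subcell if and only if that subcell contains $i'$ and $v_{i'}$ is a combination of its other vectors. We can thus recognize each pending node $i$ and find $F_i$, the smallest subcell to which it is interior.

From here on, each pending node $i$ keeps its own cell, and replaces it by the new $F_i$ after each refinement. All unsolved nodes of this cell lie in its set $S$, and a cell contains at most $k$ nodes of $S$. Therefore $|R(F_i)|\le2k$ at all times.

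By (\ref{knownreach}), there is a forest $\mathcal T_0$ of known edges that spans $\W$ and whose roots are unsolved or lie in $S_0$. A tree of $\mathcal T_0$ that meets $F_i$ either contains a boundary node of $F_i$ or has its root in $F_i\cap S$. So $F_i$ meets at most $2k$ trees.

Let $t_0=n$. Put $t_{j+1}=\max(t_j/\lambda,\theta)$ while $t_j>\theta$, and $t_{j+1}=\max(t_j/2,1)$ afterwards. The value $1$ is reached in $O(D)$ steps. Obtain $\mathcal T_{j+1}$ by applying Lemma~\ref{trees}(a), with threshold $t_{j+1}$, to each tree $H$ of $\mathcal T_j$. The set $Z_H$ of roots of the pieces of $H$ satisfies
\begin{equation}\label{ZH}
|Z_H|\le1+k|H|/t_{j+1}\le1+k\lambda\le p .
\end{equation}
In round $j$, refine each $F_i$ by the union of the sets $Z_H$ over the trees $H$ of $\mathcal T_j$ that it meets. By Lemma~\ref{trees}(b), the new $F_i$ meets at most $k$ trees of $\mathcal T_{j+1}$.

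A round needs one block for each tree $H$ that is met. Its columns are $Z_H$, and its rows are the union of the sets $R(F_i)$ of the cells that meet $H$. There are $O(m)$ blocks, with $O(m)$ rows in total. By (\ref{ZH}), they have $O(m+n/\theta)$ columns in total if $t_j>\theta$. Otherwise $|H|\le2t_{j+1}$, and they have $O(m)$ columns. Lemma~\ref{pack} gives the stated cost.

After the last round the trees are single nodes, so $Q=\bar F_i$ is contained in $S$ and $T_{Q,Q}$ is available. The set $Q$ contains $i$ and its in-neighbors in $\W$. Hence $A_{i,Q}T_{Q,Q}=I_{i,Q}$, which determines row $i$ of $G$.
\end{proof}

For a heavy cell, we may have to imitate Lemma~\ref{trees} without knowing any forest. The next lemma does so by a greedy choice, made with the median elimination method of \cite{EMM}. The samples are drawn in advance so that all greedy steps share their experiments.

\begin{lemma}\label{search}
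Let $U\subseteq\W$ be spanned by an unknown forest of at most $k\lambda$ trees. In $O(1+|U|/p)$ experiments one can find a set $Z$ of at most $p$ nodes such that, with probability at least $1/2$, every $Q\subseteq U$ with $\rank T_{Q,Z}\le k$ has at most $\max(k,|U|/\lambda)$ nodes.
\end{lemma}
\begin{proof}
If $|U|\le p$, take $Z=U$. Otherwise, let a \emph{sample} $Y$ be a list of $\lambda^2$ independent uniform nodes of $U$, and define
\[
\delta(Z)=\lambda^2-\E\,\rank T_{Y,Z}.
\]
If $\rank T_{Q,Z}\le k$, then $\delta(Z)\ge\lambda^2|Q|/|U|-k$. Since $k+2\le\lambda$, it suffices to achieve $\delta(Z)<2$.

\emph{A useful node exists.} Cut the forest with threshold $|U|/\lambda^4$. The set $Z^*$ of roots has at most $k\lambda+k\lambda^4\le\lambda^5$ nodes. The expected number of pairs in $Y$ that fall into the same tree is at most $1/2$, so $\delta(Z^*)\le1/2$ by Lemma~\ref{trees}(b). Given $Z$, let
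\[
g(b)=\delta(Z)-\delta(Z\cup\{b\}).
\]
This is the probability that column $b$ raises the rank of $T_{Y,Z}$. We have $\sum_{b\in Z^*}g(b)\ge\delta(Z)-\delta(Z\cup Z^*)\ge\delta(Z)-1/2$. So if $\delta(Z)\ge2$, some $b\in U$ has $g(b)\ge\gamma$, where $\gamma=\lambda^{-5}$.

\emph{Finding it.} Start with all nodes of $U$ as candidates. In round $t=1,2,\dots$, estimate $g(b)$ for each candidate by its frequency on $96t^3(t+1)^3/\gamma$ fresh samples. Keep the better half, rounded up, and continue until one candidate remains.

Let $\gamma_t=\frac\gamma2(1+\frac1{t+1})$, and suppose that a candidate $b$ with $g(b)\ge\gamma_{t-1}$ enters round $t$. Call a candidate \emph{poor} if its value is below $\gamma_t$. Let $\mu$ be the midpoint of $\gamma_{t-1}$ and $\gamma_t$, and let $\eta=1/(6t(t+1))$. Apply Chebyshev's inequality to binomial variables with parameters $\gamma_{t-1}$ and $\gamma_t$, and use monotonicity in the parameter. This shows that the estimate of $b$ is at most $\mu$ with probability at most $\eta$, and that the estimate of a given poor candidate is at least $\mu$ with probability at most $\eta$.

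By Markov's inequality, poor candidates with estimates at least $\mu$ make up half or more of all candidates with probability at most $2\eta$. Except with probability $3\eta$, therefore, some candidate of value at least $\gamma_t$ is kept. The sum of $3\eta$ over all rounds is at most $1/2$. Thus the winner has value at least $\gamma/2$ with probability at least $1/2$.

Start from $Z=\emptyset$ and add such a winner $8\lambda^7$ times. Since $\delta(\emptyset)=\lambda^2$, at most $2\lambda^7$ winners can have value at least $\gamma/2$. The expected number of additions before $\delta(Z)<2$ is then at most $4\lambda^7$. Markov's inequality gives the required probability.

\emph{Cost.} Over all additions, the samples of round $t$ contain $O(\lambda^{14}t^6)$ nodes. Let $t^*=\lceil3\log_2p\rceil$, and draw the samples of all rounds $t\le t^*$ at the outset. They contain $O(\lambda^{14}\log^7p)=O(p)$ nodes. Read these rows of $T$ on all columns of $U$, in $O(|U|/p)$ experiments.

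A round $t>t^*$ has at most $4|U|2^{-t}$ candidates, and $|Z|\le8\lambda^7$. These rounds need
\[
O\Big(\lambda^{21}|U|\sum_{t>t^*}t^62^{-t}\Big)=O(|U|/p)
\]
entries of $T$ in total, which we read one at a time.
\end{proof}

The cost of this search is proportional to the number of candidates. Since cells overlap, we restrict it to the part of a cell that known trees fail to cover.

\begin{lemma}\label{heavy}
Let $F$ be a heavy cell of size at most $s$, and let $\tau=s/\lambda^3$. One can refine $F$ so that all subcells have size at most $2s/\lambda$, in $O((u(F)+|L|)/p)$ expected experiments. Here $L\subseteq\bar F$ is a set, determined before these experiments, such that
\begin{itemize}
\item[(i)] either $L=\emptyset$ or $|L|>s/\lambda$;
\item[(ii)] no node of $\bar F$ reaches more than $\tau$ nodes of $L$ along known edges inside $\bar F$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $s\ge u(F)>p$, so $\tau\ge1$ and $s/\lambda\ge k$. While some node of $\bar F$ reaches more than $\tau$ uncovered nodes along known edges inside $\bar F$, declare all nodes that it so reaches to be covered. This happens at most $\lambda^3$ times. The covered nodes are thus spanned by a known forest of at most $\lambda^3$ trees.

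Cut this forest with threshold $\tau$, and refine $F$ by the set $Z_1$ of roots. Then $|Z_1|\le(k+1)\lambda^3\le p$, and each subcell contains at most $k\tau\le s/\lambda$ covered nodes. If at most $s/\lambda$ nodes are uncovered, we are done with $L=\emptyset$. Otherwise, let $L$ be the set of uncovered nodes. Properties (i) and (ii) hold.

Start with $U=\emptyset$. While some subcell $F'$ has $|\bar F'\setminus U|>s/\lambda$, add $\bar F'$ to $U$. At most $\lambda$ subcells are added. Hence $|U|\le|L|+k\lambda\tau\le2|L|$, and by Lemma~\ref{flat} the set $U$ is spanned by a forest of at most $k\lambda$ trees. Let $Z_2$ be the output of Lemma~\ref{search}, and refine $F$ by $Z_1\cup Z_2$.

If $F''$ is a subcell of this refinement, then $\bar F''$ is contained in a subcell of the first one. It therefore has at most $s/\lambda$ nodes outside $U$. If the search succeeded, it also has at most $s/\lambda$ nodes in $U$. We check the sizes, and if necessary we discard $Z_2$ and search again. The expected number of attempts is at most two. Each refinement costs $O(u(F)/p)$ experiments, and each search costs $O(1+|L|/p)$.
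\end{proof}

\noindent{\bf Proof of Theorem~\ref{maintheorem}.}

\noindent{\it Proof of sufficiency.}
Let $s_\ell=n(2/\lambda)^\ell$. A batch of \emph{level} $\ell$ consists of cells of size at most $s_\ell$. It is processed as follows.
\begin{enumerate}
\item Solve the pending nodes of its light cells by Lemma~\ref{light}.
\item Refine each heavy cell by Lemma~\ref{heavy}, with $s=s_\ell$.
\item For $r=1,\dots,k$ in turn, collect the subcells of rank $r$, of all the heavy cells, that still have a pending node. Process them as one batch of level $\ell+1$.
\end{enumerate}
The strategy first applies Lemma~\ref{sources}. It then carries out step 3 on the flats for $S=S_0$, forming batches of level $0$.

\emph{Correctness.} Since $s_D\le1$, there is no heavy cell at level $D$. We show by downward induction on the level that processing a batch solves exactly its pending nodes.

We must check that each family formed in step 3 is a batch. Subcells of different cells have disjoint pending sets, because these cells do. A node that is interior to two distinct subcells of rank $r$ of the same cell is interior to their intersection. This intersection is a subcell of smaller rank, so the node has already been solved. The family is therefore a batch. Every pending node of a heavy cell is interior to some subcell, and so is solved in step 3.

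The same argument applies to the flats for $S_0$. Every node $i$ is interior to $F_i$, so the strategy finds all of $G$.

\emph{Cost of step 1.} There are at most $k^{\ell+1}$ batches of level $\ell$, and at most $2k\theta$ batches in all. Each node is solved once. Summing the bound of Lemma~\ref{light} and using (\ref{params}) gives $O(D\theta+Dn/p)=O(Dn/p)$.

\emph{Cost of step 2.} Fix a level $\ell$, and let $\tau=s_\ell/\lambda^3$. Each batch of this level is finished before the next is formed. The numbers $u(F)$ at this level thus add up to at most $n$. We claim that, in every run, the sets $L$ of Lemma~\ref{heavy} at this level satisfy
\begin{equation}\label{charge}
\sum|L|\le2n .
\end{equation}

For the analysis only, maintain a partition of $\W$ into \emph{groups}. Each group has a \emph{leader}, not necessarily a member, that reaches all its members along known edges. Initially each node forms a group and leads it. Define
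\[
\Phi=\sum_{\text{groups }\Gamma}\min(|\Gamma|,\tau),
\]
so that $\Phi\le n$ initially.

When a batch of level $\ell$ arrives at step 2, use (\ref{knownreach}) to replace every leader by one that is unsolved or lies in $S_0$. Say that a group \emph{belongs} to a cell of the batch if its leader is pending in that cell. A group belongs to at most one cell.

Let $F$ be a heavy cell with $L\ne\emptyset$. By property (ii), at most $k\tau$ nodes of $L$ are reached from an entrance along known edges inside $\bar F$. Take any other node of $L$, and a known path to it from its leader. This path lies inside $\bar F$, since it could only come in through an entrance. Moreover, the leader is not an entrance. The leader is therefore interior and not in $S_0$, hence pending, and the group belongs to $F$. By (ii), each group contains at most $\tau$ such nodes. The groups that belong to $F$ thus contribute at least $|L|-k\tau$ to $\Phi$.

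When the batch is finished, all interior nodes of $F$ are solved. By Lemma~\ref{flat}(b), the leaders of these groups are then reached from entrances along known edges. Merge these groups into at most $k$ groups, led by entrances. This lowers $\Phi$ by at least $|L|-2k\tau$, which is at least $|L|/2$ because $|L|>\lambda^2\tau$. Different cells of the batch merge different groups. Since $\Phi$ never increases and is nonnegative, (\ref{charge}) follows.

Step 2 therefore costs $O(n/p)$ expected experiments per level. With Lemma~\ref{sources}, the total is $O(Dn/p+\sigma n/p^2)$. By (\ref{params}), this is the upper bound in (\ref{law}).

\noindent{\it Proof of necessity.}
A loop has degrees one and a single source component. Since $\log((2p)!)\le2p\log2p$, Theorem~\ref{lower}(a) gives the first term of (\ref{law}). Let $q=\min(\sigma,\lfloor n/2\rfloor)\ge\sigma/3$. If $q\ge2$, Theorem~\ref{lower}(b) gives the second term. Otherwise $\sigma\le3$, and the second term is at most a constant times the first.
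\hfill$\square$
\smallskip

Theorem~\ref{maintheorem} measures the value of knowing the topology. Suppose that the graph is known and that $\sigma=1$. Every node must still be excited or measured in some experiment \cite{BGH}, since otherwise its signal could be rescaled without changing the data. So at least $n/(2p)$ experiments are needed. Conversely, $O(n/p)$ experiments suffice to read the $n$ blocks $T_{Q,Q}$, where $Q$ consists of a node and its in-neighbors. These blocks determine $G$, as in the proof of Lemma~\ref{light}. We obtain the following.

\begin{corollary}
For regular networks of bounded degree with one source component, not knowing the topology multiplies the worst-case expected number of experiments by a factor of order $\log n/\log2p$. If $p\ge n^\epsilon$, this factor is $O(1/\epsilon)$.
\end{corollary}

The saving over reading all of $T$ depends on adaptivity, on the degree bound and on regularity.

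\begin{proposition}\label{needed}
Let $\sigma=1$ and $n\ge4$. A number of experiments of order $n^2/p^2$ is necessary in each of the following cases:
\begin{itemize}
\item[(i)] the EMPs are fixed in advance;
\item[(ii)] the degree bound is replaced by the assumption that there are at most $n$ edges;
\item[(iii)] $\Delta\ge3$ and networks that are not regular are admitted.
\end{itemize}
\end{proposition}
\begin{proof}
In each case we exhibit on the order of $n^2$ entries that must be read.

(i) Let $i,j\ne1$ be distinct, and take an order in which they are consecutive. By (\ref{loopT}), exchanging them changes only $T_{ij}$ and $T_{ji}$.

(ii) Take a star with generic gains, directed away from node $1$. Add an edge $j\to i$ with generic gain $a$ between two leaves, and subtract $aG_{j1}$ from $G_{i1}$. Only $T_{ij}$ changes.

(iii) Take the loop $1\to2\to\dots\to n\to1$, and let $\{i,i+1\}$ and $\{j-1,j\}$ be disjoint modulo $n$. With $e_i$ the $i$th unit column vector,
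\[
(T+ae_ie_j^\top)^{-1}=A-aAe_ie_j^\top A .
\]
For small $a\ne0$, the right side has a unit diagonal and describes a strongly connected network with degrees at most three. Again only $T_{ij}$ has changed.
\end{proof}

Table~\ref{tab} summarizes the results for one source component.

\begin{table}[h!]
\centering
\caption{Order of the optimal number of experiments for regular networks with fixed $\Delta$ and $\sigma=1$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & known & \multicolumn{2}{c}{unknown topology}\\
 & topology & adaptive & fixed in advance\\
\midrule
$p=1$ & $n$ & $n\log n$ & $n^2$\\
$p=\sqrt n$ & $\sqrt n$ & $\sqrt n$ & $n$\\
any $p\le n$ & $n/p$ & $n\log n/(p\log2p)$ & $n^2/p^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{concl}

We have found the optimal order of the number of experiments needed to identify a regular network of bounded degree and unknown topology, for every number $p\le n$ of actuators and of sensors. It is the cost of sorting the nodes of an isolated loop plus the cost of assigning nodes to sources. No assumption on the loops, the treewidth or the orders of the modules is needed.

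The result concerns exact data, and the constants in our proof are too large for direct practical use. The lower bound is a worst case attained by static gains, so prior knowledge of the dynamics may reduce the cost. We have not determined the effect of noise, the best dependence on $\Delta$, the cost with unequal numbers of actuators and sensors, or whether a deterministic strategy can do as well.

\end{document}
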